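# Differentially Private Training from Random Initialization Alone, with Generalization Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are usually made differentially private by clipping gradients and adding noise to them. Training is already random through its initialization, but it has remained open whether this randomness alone can give a formal privacy guarantee. We show that it can, if the network is regularized by its distance to initialization, a method that Hu, Li and Yu proposed for noisy labels. Consider a smooth network of any fixed depth and polynomial width, with standard Gaussian initialization. The weights found by gradient descent are $(\varepsilon,\delta)$-private once the regularization coefficient is of order $\log(1/\delta)/\varepsilon$, however large the width is. With a suitable output scale, the excess risk over the radius-$B$ ball of the neural tangent kernel is $\tilde O(B/\sqrt n+(B^2/n\varepsilon)^{2/3})$. The proof rests on a new analysis of objective perturbation that needs neither convex losses nor rank-one Hessians. It depends on the Frobenius norm of the Hessian, and this dependence is necessary.

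## 1 Introduction

The weights of a trained network can reveal individual training examples. Differential privacy (Dwork et al., 2006) prevents this, and the standard way to obtain it is to add noise at every step of gradient descent (Abadi et al., 2016). Yet two ordinary runs on the same data already give very different weights, because they start from different random points. Hyland and Tople (2019) asked whether the intrinsic randomness of training provides privacy, and studied the question empirically. To our knowledge, no guarantee from initialization alone has been proved for a neural network.

We answer the question using an idea from the study of noisy labels. Hu, Li and Yu (2020) proposed *regularization using distance to initialization* (RDI), which adds $\frac{\lambda^2}{2}\|\theta-\theta(0)\|^2$ to the training loss. Under RDI, the trained weights equal the initial weights plus one small term per example. The initialization is therefore never forgotten, and if it is kept secret it can mask any one of these terms.

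Expanding the square shows that RDI with a Gaussian $\theta(0)$ is a form of *objective perturbation* (Chaudhuri et al., 2011). The existing theory of that mechanism does not reach neural networks. Its sharp guarantees require convex losses with rank-one Hessians, and its bounds otherwise grow with the rank. We remove both restrictions and prove the following.

1. **Objective perturbation beyond linear models.** For smooth, possibly non-convex losses, the cost of curvature is governed by the *Frobenius* norm of the per-example Hessian, where earlier arguments pay its nuclear norm. For $\beta$-smooth losses in $N$ parameters, the required regularization falls from order $\beta N/\varepsilon$ to $\tilde O(\beta\sqrt N/\varepsilon)$.
2. **Privacy of deep networks without added noise.** The Hessian of a wide network has bounded Frobenius norm. Hence gradient descent with RDI is private, with all weights released and with no loss as the width grows.
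3. **Generalization.** The private network competes with the ball of its neural tangent kernel (NTK) at a rate independent of width and input dimension. For convex losses with bounded smoothness, objective perturbation attains the optimal private rate in every dimension, up to logarithms.

The second result does not follow from linearizing the network. Wide ReLU networks are also close to their linearizations, yet we show that RDI gives them no privacy as the width grows.

## 2 Related Work

Objective perturbation was introduced by Chaudhuri et al. (2011) for linear classifiers. Kifer et al. (2012) added Gaussian noise and constraints, and we borrow their idea of handling constraints by a limit. Later analyses assume a generalized linear model, or a bound on the rank of the Hessian (Iyengar et al., 2019; Bassily et al., 2019; Redberg et al., 2023). Redberg et al. discuss how this assumption runs through the literature. These analyses bound a ratio of Jacobian determinants pointwise, which costs a factor linear in the rank. Neel et al. (2020) allow non-convex losses, but they need a discrete parameter set or additional output noise, and their error grows with the number of parameters.

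Dimension-independent private rates are known for linear predictors (Jain and Thakurta, 2014; Arora et al., 2022). Ye et al. (2023) study how initialization and width affect the privacy of networks, and Bombari and Mondelli (2025) study over-parameterized random features. Both works inject noise during training. Wang et al. (2015) obtain privacy from the randomness of posterior sampling. Our training is deterministic after initialization.

The NTK is due to Jacot et al. (2018). Liu et al. (2020) showed that the Hessian of a wide network has small spectral norm; we prove a version of their estimate together with the Frobenius bound we need. The role of the Frobenius norm in nonlinear transformations of Gaussian measures is classical (Ramer, 1974; Üstünel and Zakai, 2000), and our main lemma is a finite-dimensional argument in that spirit. The passage from a moment bound to $(\varepsilon,\delta)$-privacy follows Mironov (2017), and our generalization proofs use stability (Bousquet and Elisseeff, 2002).

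## 3 Preliminaries

**Notation.** For vectors $\|\cdot\|$ is the Euclidean norm. For matrices it is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The Jacobian of a map $T$ is $DT$, and $\odot$ is the entrywise product. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\iota=\log(2/\delta)>1$.

### 3.1 Setting: Learning with a Secret Initialization

A dataset is $S=(z_1,\dots,z_n)$. Two datasets are *neighbors* if they differ in one example. An algorithm with output $\hat\theta_S$ is *$(\varepsilon,\delta)$-private* if, for all neighbors $S_0,S_1$ and all Borel sets $E$,
$$\Pr[\hat\theta_{S_1}\in E]\le e^\varepsilon\Pr[\hat\theta_{S_0}\in E]+\delta .$$
Here the probability is over the initialization $\theta(0)\in\mathbb R^N$, which is not released.

**General losses.** Let $\ell(\theta;z)$ be twice continuously differentiable in $\theta$. We call it *$(G,H,\beta,\kappa)$-regular* at $\theta$ if
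$$\|\nabla\ell\|\le G,\qquad \|\nabla^2\ell\|_F\le H,\qquad \|\nabla^2\ell\|\le\beta,\qquad \nabla^2\ell\succeq-\kappa I .$$
Convex losses have $\kappa=0$.

**Neural networks.** An example is $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. The network has $L$ hidden layers of width $m$:
$$h^0=x,\qquad h^l=\frac{\psi(W^lh^{l-1})}{\sqrt m},\qquad g(\theta,x)=\langle a,h^L\rangle,\qquad f(\theta,x)=s\,g(\theta,x).$$
All entries of $\theta=(W^1,\dots,W^L,a)$ are trained, and are initialized independently from $\mathcal N(0,1)$. The number $s\in(0,1]$ is a fixed output scale.

The activation $\psi$ is $C^2$ with bounded first and second derivatives, as are tanh, softplus and GELU. The loss is $\ell(\theta;z)=c(f(\theta,x),y)$, where $c(\cdot,y)$ is nonnegative and $C^2$ with
$$|c'|\le1,\qquad 0\le c''\le1,\qquad c(0,y)\le1 .$$
The logistic loss is an example. In statements about networks, constants depend only on $L$ and $\psi$.

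### 3.2 Recap of Regularization Using Distance to Initialization

The RDI objective of Hu et al. (2020), written for a general loss, is
$$F_S(\theta)=\sum_{i=1}^n\ell(\theta;z_i)+\frac{\lambda^2}{2}\|\theta-\theta(0)\|^2. \tag{1}$$
A point $\theta$ is stationary exactly when
$$T_S(\theta)=\theta(0),\qquad\text{where}\quad T_S(\theta)=\theta+\frac1{\lambda^2}\sum_{i=1}^n\nabla\ell(\theta;z_i). \tag{2}$$
For a linearized network with squared loss, (2) is the relation by which Hu et al. identify RDI with training one auxiliary variable per example. We read it as a change of variables. If $\theta(0)$ has density $\nu$ and $T_S$ is a bijection with positive definite Jacobian, the trained weights have density $\nu(T_S)\det DT_S$.

## 4 Privacy Guarantee

We begin with general losses and then turn to networks.

**Theorem 4.1 (General losses).** *Let $\mathcal C$ be $\mathbb R^N$ or a compact convex set with nonempty interior. Suppose that every $\ell(\cdot;z)$ is $(G,H,\beta,\kappa)$-regular on $\mathcal C$, that $\theta(0)\sim\mathcal N(\bar\theta,\sigma^2I)$ for a fixed $\bar\theta$, and that*
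$$\lambda^2\ge\max\left\{4n\kappa,\ \frac{5G\sqrt\iota}{\sigma\varepsilon},\ \frac{10H\sqrt\iota}{\varepsilon},\ \frac{16\beta\iota}{\varepsilon}\right\}. \tag{3}$$
*Then (1) has a unique minimizer over $\mathcal C$, and releasing it is $(\varepsilon,\delta)$-private.*

*Proof sketch.* Changing one example changes both factors of the density $\nu(T_S)\det DT_S$. Each change can be large in high dimension, but they cancel to first order. To capture this, give the two versions of the example weights $1-t$ and $t$, and call the resulting density $p_t$. It remains a density when $t$ is extrapolated to some $\alpha>1$. The second derivative of $\log p_t$ in $t$ is controlled by $G$ and $H$ alone, so $p_1^\alpha p_0^{1-\alpha}$ is at most a dimension-free multiple of $p_\alpha$. Integrating bounds the Rényi divergence. Appendix A.1 has the details. ∎

A network loss is regular only near typical initializations. The next theorem shows that this suffices.

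**Theorem 4.2 (Deep networks).** *There are constants $c_1,c_2\ge1$ with the following property. Put $R=1+c_1ns/\lambda^2$ and suppose that*
$$\lambda^2\ge\frac{c_1s\,\iota}{\varepsilon},\qquad m\ge c_2R^4\log\frac{mn}{\delta}. \tag{4}$$
*Run gradient descent on (1) from $\theta(0)$ with step size $1/(\lambda^2R)$. For every dataset, with probability at least $1-\delta/(8mn)$, it converges linearly to a point within distance $R$ of $\theta(0)$. Let $\hat\theta_S$ be the limit if it exists and lies within this distance, and $0$ otherwise. Then releasing $\hat\theta_S$ is $(\varepsilon,\delta)$-private.*

*Proof sketch.* Near $\theta(0)$, the Hessian of $g$ has spectral norm $\tilde O(R/\sqrt m)$ and Frobenius norm $O(1)$. The first bound makes $\kappa$ small, and the second makes $H$ independent of the width. The argument for Theorem 4.1 then applies on a neighborhood of the typical initializations. See Appendix A.2. ∎

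**Remark 4.1.** No assumption is made on the labels or on the separation of the inputs. Since (4) gives $R\le1+n\varepsilon$, polynomial width is always enough. The choice $s=1$ is allowed.

**Remark 4.2.** Exact convergence is unnecessary. Fix any mesh $\Delta>0$, stop after $O(R\log(2+NR/(\Delta\delta)))$ steps, and round to a grid of mesh $\Delta$ with a *public* uniform offset. The result is $(\varepsilon,2\delta)$-private (Appendix A.2).

## 5 Generalization Guarantee

Now let the examples be drawn i.i.d. from a distribution $\mathcal D$, and write $L_{\mathcal D}$ for the population loss. Proofs for this section are in Appendix B.

The NTK at initialization is $k(x,x')=\langle\nabla g(\theta(0),x),\nabla g(\theta(0),x')\rangle$. The ball of radius $B$ in its reproducing kernel Hilbert space is
$$\mathcal F_B=\{x\mapsto\langle\nabla g(\theta(0),x),u\rangle:\ \|u\|\le B\}.$$

**Theorem 5.1 (Deep networks).** *Let $B\ge1$ and $n\varepsilon\ge B^2\iota$. Choose*
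$$s=\left(\frac{B^2\iota}{n\varepsilon}\right)^{1/3},\qquad \lambda^2=\max\left\{\frac{c_1s\,\iota}{\varepsilon},\ \frac{s^2\sqrt n}{B}\right\},$$
*and let $m$ satisfy (4). Then the $(\varepsilon,\delta)$-private network of Theorem 4.2 satisfies*
$$\mathbb E\,L_{\mathcal D}\big(f(\hat\theta_S,\cdot)\big)\le\mathbb E\inf_{\bar f\in\mathcal F_B}L_{\mathcal D}(\bar f)+O\left(\frac B{\sqrt n}+\left(\frac{B^2\iota}{n\varepsilon}\right)^{2/3}\right).$$

**Remark 5.1.** The term $B/\sqrt n$ is the usual non-private rate. It dominates when $\varepsilon\ge\iota\sqrt B\,n^{-1/4}$. Up to the logarithm, the second term has the order that Arora et al. (2022) show to be unavoidable for private linear prediction with smooth losses in high dimension. Their bound concerns a different class, and we do not claim a lower bound for networks.

**Theorem 5.2 (Convex losses).** *In Theorem 4.1, let $\kappa=0$, let $\mathcal C$ have finite diameter $D$, and let $\bar\theta\in\mathcal C$. Take $\sigma=D/\sqrt N$, and take $\lambda^2$ to be the larger of $G\sqrt n/D$ and the right side of (3). Then*
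$$\mathbb E\,L_{\mathcal D}(\hat\theta_S)-\min_{\mathcal C}L_{\mathcal D}=O\left(\frac{GD}{\sqrt n}+\frac{GD\sqrt{N\iota}}{n\varepsilon}+\frac{D^2(H\sqrt\iota+\beta\iota)}{n\varepsilon}\right).$$

**Remark 5.2.** One can always take $H=\beta\sqrt N$. For $\beta=O(G/D)$ the bound is therefore $\tilde O\big(GD(1/\sqrt n+\sqrt N/(n\varepsilon))\big)$, the optimal rate of private convex optimization (Bassily et al., 2014; 2019). Other algorithms attain this rate. For objective perturbation, Bassily et al. (2019) obtained it under a rank-one assumption.

## 6 Necessity of the Assumptions

Three ingredients of our results cannot simply be dropped. Proofs of the two propositions are in Appendix C.

### 6.1 The Frobenius Norm

**Proposition 6.1.** *Fix $n$ and positive $G,H,\beta,\kappa,\sigma,\lambda$. There is a sequence of $(G,H,\beta,\kappa)$-regular losses, neighboring datasets and real statistics of the minimizer of (1) such that the statistic converges in law to $\mathcal N(0,1)$ under one dataset and to $\mathcal N\big(H/(\sqrt2\lambda^2),1\big)$ under the other.*

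Thus RDI can reveal as much as a Gaussian mechanism with shift of order $H/\lambda^2$, however small $G,\beta,\kappa$ are and however large $\sigma$ is. The third term in (3) is the usual calibration for that shift.

### 6.2 Smoothness of the Activation

**Proposition 6.2.** *Let $L=d=1$, let $\psi$ be the ReLU, and let $c$ be the logistic loss. Fix $n,s,\lambda$. Consider any algorithm that returns a local minimizer of (1) with value at most $F_S(\theta(0))$. There are neighboring datasets on which the total variation distance between its outputs tends to $1$ as $m\to\infty$.*

### 6.3 RDI versus Early Stopping

Hu et al. proposed RDI as an alternative to early stopping, but the two differ sharply in privacy. Take $\ell(\theta;y)=\frac12(\theta-y)^2$ and $\theta(0)\sim\mathcal N(0,1)$, and let $\bar y$ be the mean label. RDI, and unregularized gradient flow stopped at time $\tau$, return respectively
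$$\frac{\lambda^2\theta(0)+n\bar y}{\lambda^2+n}\qquad\text{and}\qquad e^{-n\tau}\theta(0)+(1-e^{-n\tau})\bar y .$$
Changing one label by $1$ shifts the first output by $1/\lambda^2$ standard deviations. At the matching time $\tau=1/\lambda^2$, it shifts the second by $(e^{n/\lambda^2}-1)/n$ standard deviations.

## 7 Conclusion

Regularizing toward a secret random initialization makes a wide smooth network differentially private, while preserving a width-independent generalization guarantee. The underlying bound extends objective perturbation beyond convex, rank-one losses. Our network results need enough width for the regularized objective to be strongly convex near initialization. Whether initialization can provide privacy without this property remains open.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
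- R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- S. Bombari, M. Mondelli. Privacy for free in the overparameterized regime. PNAS, 2025.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
- S. Hyland, S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv, 2019.
- R. Iyengar et al. Towards practical differentially private convex optimization. IEEE S&P, 2019.
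- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
- R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal., 1974.
- R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023.
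- A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.
- Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
- J. Ye, Z. Zhu, F. Liu, R. Shokri, V. Cevher. Initialization matters: privacy-utility analysis of overparameterized neural networks. NeurIPS, 2023.

## A Missing Proofs in Section 4

Fix neighbors $S_0,S_1$, which together involve $n+1$ examples. Put
$$\alpha=1+2\iota/\varepsilon\le3\iota/\varepsilon,\qquad T_t=(1-t)T_{S_0}+tT_{S_1}.$$
These maps do not depend on $\theta(0)$. Assume (3). At any point where the $n+1$ losses are regular,
$$\|T_1-T_0\|\le\frac{2G}{\lambda^2},\qquad\|DT_1-DT_0\|_F\le\frac{2H}{\lambda^2},\qquad DT_t\succeq\tfrac12I\quad(0\le t\le\alpha). \tag{5}$$
The first two bounds are immediate. For $t\in[0,1]$ we have $DT_t\succeq(1-n\kappa/\lambda^2)I\succeq\frac34I$. For $t\in[1,\alpha]$ we have $\|DT_t-DT_1\|\le2\beta(\alpha-1)/\lambda^2\le\frac14$. This proves the third.

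### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Assume (3). Let $U\subset\mathbb R^N$ be open, and let $T_t=(1-t)T_0+tT_1$ be any $C^1$ maps on $U$ with symmetric Jacobians that satisfy (5). Suppose that $T_\alpha$ is injective. Put $p_t=\nu(T_t)\det DT_t$, where $\nu$ is the density of $\mathcal N(\bar\theta,\sigma^2I)$. Then for every Borel set $E\subset U$,*
$$\int_Ep_1\le e^\varepsilon\int_Ep_0+\frac\delta2 .$$

*Proof.* Fix $\theta\in U$ and put $M=DT_1-DT_0$. For $t\in[0,\alpha]$,
$$-\frac{d^2}{dt^2}\log p_t=\frac{\|T_1-T_0\|^2}{\sigma^2}+\big\|(DT_t)^{-1/2}M(DT_t)^{-1/2}\big\|_F^2\le2\rho,$$
where, by (5) and (3),
$$\rho=\frac{2G^2}{\sigma^2\lambda^4}+\frac{8H^2}{\lambda^4}\le\frac{0.16\,\varepsilon^2}{\iota}.$$
Hence $q(t)=\log p_t+\rho t^2$ is convex, and $\alpha q(1)\le(\alpha-1)q(0)+q(\alpha)$. Exponentiating gives
$$p_1^\alpha\,p_0^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}\,p_\alpha .$$
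Since $T_\alpha$ is injective, a change of variables gives $\int_Up_\alpha=\int_{T_\alpha(U)}\nu\le1$.

On the set $V=\{p_1>e^\varepsilon p_0\}$ we have $p_1\le e^{-(\alpha-1)\varepsilon}p_1^\alpha p_0^{1-\alpha}$. Because $\alpha\rho\le\varepsilon/2$,
$$\int_Vp_1\le e^{(\alpha-1)(\alpha\rho-\varepsilon)}\le e^{-\iota}=\frac\delta2 .$$
Splitting $E$ into $E\setminus V$ and $E\cap V$ finishes the proof. ∎

*Proof of Theorem 4.1.* The objective is $\frac34\lambda^2$-strongly convex on $\mathcal C$, so its minimizer $\hat\theta_S$ is unique. Let $U$ be the interior of $\mathcal C$.

We first choose a barrier $r$. If $\mathcal C=\mathbb R^N$, set $r=0$. Otherwise set
$$r(\theta)=\int_{\|v\|=1}\Big(\max_{\theta'\in\mathcal C}\langle v,\theta'-\theta\rangle\Big)^{-N}dv .$$
This function is nonnegative, smooth and convex on $U$. At a boundary point with outer unit normal $v_0$, the maximum is at most $\operatorname{diam}(\mathcal C)\|v-v_0\|$, so the integral diverges. By Fatou's lemma, $r$ tends to infinity at the boundary.

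For each integer $j\ge1$ and each $\theta(0)$, the function $F_S+r/j$ has a unique stationary point $\theta_S^j\in U$, which is its minimizer. It solves
$$T_S(\theta)+\frac{\nabla r(\theta)}{j\lambda^2}=\theta(0).$$
Adding $\nabla r/(j\lambda^2)$ to every $T_t$ preserves (5). The resulting maps are injective, because $U$ is convex and their Jacobians are positive definite. For $t=0,1$ they are onto $\mathbb R^N$, so the corresponding $p_t$ is the density of $\theta^j_{S_t}$. By Lemma A.1, $\theta_S^j$ is $(\varepsilon,\delta)$-private.

For every $\theta\in U$ we have $F_S(\theta_S^j)\le F_S(\theta)+r(\theta)/j$. Thus $F_S(\theta^j_S)\to\min_{\mathcal C}F_S$, and strong convexity gives $\theta_S^j\to\hat\theta_S$. Privacy is equivalent to
$$\mathbb E\,\chi(\theta_{S_1}^j)\le e^\varepsilon\,\mathbb E\,\chi(\theta_{S_0}^j)+\delta$$
for all continuous $\chi:\mathbb R^N\to[0,1]$. This inequality passes to the limit by dominated convergence. ∎

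### A.2 Proof of Theorem 4.2

Below, $C$ denotes a constant that may change from line to line.

**Lemma A.2.** *There is a constant $C_0\ge1$ with the following property. Fix $\|x\|\le1$ and $\xi\in(0,\frac14]$. Let $m\ge C_0\log(1/\xi)$ and $\Gamma=\sqrt{\log(m/\xi)}$. With probability at least $1-\xi$, every $\theta$ with $\varrho:=\|\theta-\theta(0)\|\le\sqrt m$ satisfies*
$$\|\nabla g(\theta,x)\|\le C_0,\qquad\|\nabla^2g(\theta,x)\|_F\le C_0,\qquad\|\nabla^2g(\theta,x)\|\le\frac{C_0\Gamma(1+\varrho)}{\sqrt m}.$$

*Proof.* Write $\zeta^l=W^lh^{l-1}$, and define the backpropagated vectors by
$$v^L=a,\qquad q^l=\frac{\psi'(\zeta^l)\odot v^l}{\sqrt m},\qquad v^{l-1}=(W^l)^\top q^l\quad(l\ge2).$$

*The event.* By Gaussian concentration, each of the $L+1$ quantities
$$\|W^1(0)x\|,\quad\|W^2(0)\|,\ \dots,\ \|W^L(0)\|,\quad\|a(0)\| \tag{6}$$
exceeds $3\sqrt m$ with probability at most $e^{-m/2}$.

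Condition on weight matrices that obey these bounds. Then $v^l(0)$ is the image of $a(0)$ under a fixed matrix of norm at most $C$, so its coordinates are centered Gaussians of variance at most $C$. By a union bound, with overall probability at least $1-\xi$, all quantities in (6) are at most $3\sqrt m$ and $\max_l\|v^l(0)\|_\infty\le C\Gamma$. We work on this event.

*The gradient.* For $\varrho\le\sqrt m$, the quantities in (6), evaluated at $\theta$, are at most $4\sqrt m$. Induction over the layers gives
$$\|h^l\|\le C,\qquad\|v^l\|\le C\sqrt m,\qquad\|q^l\|\le C .$$
Since $\nabla_{W^l}g=q^l(h^{l-1})^\top$ and $\nabla_ag=h^L$, the gradient bound follows.

*The Hessian.* Let dots denote derivatives in a direction $u=(U^1,\dots,U^L,u_a)$. Then $\dot h^0=0$ and
$$\dot\zeta^l=U^lh^{l-1}+W^l\dot h^{l-1},\qquad\dot h^l=\frac{\psi'(\zeta^l)\odot\dot\zeta^l}{\sqrt m}.$$
By induction, $\|\dot\zeta^l\|\le C\|u\|$ and $\|\dot h^l\|\le C\|u\|/\sqrt m$. Differentiating again gives
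$$\langle v^l,\ddot h^l\rangle=\langle\dot\zeta^l,\Lambda^l\dot\zeta^l\rangle+2\langle q^l,U^l\dot h^{l-1}\rangle+\langle v^{l-1},\ddot h^{l-1}\rangle,\qquad\Lambda^l=\frac{\operatorname{diag}(v^l\odot\psi''(\zeta^l))}{\sqrt m},$$
where the last two terms are absent for $l=1$. Therefore
$$\ddot g=\sum_{l=1}^L\langle\dot\zeta^l,\Lambda^l\dot\zeta^l\rangle+2\sum_{l=2}^L\langle(U^l)^\top q^l,\dot h^{l-1}\rangle+2\langle u_a,\dot h^L\rangle .$$
Each of these $2L$ terms has the form $\langle Pu,\Lambda Qu\rangle$. Here $P,Q:\mathbb R^N\to\mathbb R^m$ have norm at most $C$, and $\Lambda$ is either some $\Lambda^l$ or $I_m/\sqrt m$. In both cases $\|\Lambda\|_F\le C$. The Hessian is the symmetric part of the sum of the matrices $P^\top\Lambda Q$, so
$$\|\nabla^2g\|_F\le C,\qquad\|\nabla^2g\|\le\frac{C(1+\max_l\|v^l\|_\infty)}{\sqrt m}.$$

*The coordinates of $v^l$.* Integrating $\dot\zeta^l$ along the segment from $\theta(0)$ to $\theta$ gives $\|\zeta^l-\zeta^l(0)\|\le C\varrho$. Hence
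$$\|q^l-q^l(0)\|\le\frac C{\sqrt m}\Big(\|v^l-v^l(0)\|+\varrho\,\|v^l(0)\|_\infty\Big),$$
$$\|v^{l-1}-v^{l-1}(0)\|\le4\sqrt m\,\|q^l-q^l(0)\|+C\varrho .$$
Starting from $\|v^L-v^L(0)\|\le\varrho$, we obtain $\|v^l-v^l(0)\|\le C\Gamma\varrho$ for all $l$. Thus $\|v^l\|_\infty\le C\Gamma(1+\varrho)$, which gives the last bound. ∎

*Proof of Theorem 4.2.* Set
$$c_1=32C_0^2,\qquad G=H=\beta=2C_0^2s,\qquad\kappa=\frac{\lambda^2}{4n}.$$
Then (4) implies (3) with $\sigma=1$.

*Typical initializations.* Apply Lemma A.2 to each of the $n+1$ inputs, with $\xi=\delta/(8mn(n+1))$. Let $\Omega$ be the set of initializations on which all its conclusions hold. Then
$$\Pr[\theta(0)\notin\Omega]\le\frac{\delta}{8mn}.$$
The set $\Omega$ depends on the two datasets, but it is used only in the analysis.

For $c_2$ large enough, (4) gives the width hypothesis of the lemma, as well as $\sqrt m\ge3R$ and $\sqrt m\ge\Gamma R^2$. So within distance $3R$ of any point of $\Omega$,
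$$s\|\nabla^2g\|\le\frac{4C_0s\Gamma R}{\sqrt m}\le\frac{4C_0s}{R}\le\frac{\lambda^2}{4n}. \tag{7}$$
Since
$$\nabla\ell=sc'\,\nabla g,\qquad\nabla^2\ell=s^2c''\,\nabla g\nabla g^\top+sc'\,\nabla^2g,$$
all $n+1$ losses are $(G,H,\beta,\kappa)$-regular there. In particular (5) holds there. Also, for $t\in[0,\alpha]$,
$$\|T_t(\theta)-\theta\|\le\frac{(n+2(\alpha-1))G}{\lambda^2}\le\frac{nG}{\lambda^2}+\frac14<R. \tag{8}$$

*Convergence.* Let $\theta(0)\in\Omega$ and $S\in\{S_0,S_1\}$. One gradient step maps $\theta$ to
$$\theta(0)+\Big(1-\frac1R\Big)(\theta-\theta(0))-\frac1{R\lambda^2}\sum_i\nabla\ell(\theta;z_i).$$
This map preserves the closed ball of radius $nG/\lambda^2<R$ around $\theta(0)$. Its Jacobian is $I-DT_S/R$, and $\frac34I\preceq DT_S\preceq RI$ on that ball. It is therefore a contraction with factor $1-3/(4R)$. Its fixed point is $\hat\theta_S$, and $T_S(\hat\theta_S)=\theta(0)$.

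*Privacy.* Let $U$ be the union of the open balls of radius $R$ centered at points of $\Omega$. Each $T_t$ with $t\in[0,\alpha]$ is injective on $U$. Indeed, if $T_t(\theta)=T_t(\theta')$, then $\|\theta-\theta'\|<2R$ by (8). Both points then lie in one ball of radius $3R$ on which $DT_t\succeq\frac12I$, so they coincide.

For $t\in\{0,1\}$ and $\theta(0)\in\Omega$, it follows that $\hat\theta_{S_t}\in E$ if and only if $\theta(0)\in T_t(E\cap U)$. A change of variables gives
$$\left|\Pr[\hat\theta_{S_t}\in E]-\int_{E\cap U}p_t\right|\le\Pr[\theta(0)\notin\Omega]\le\frac\delta8 .$$
By Lemma A.1,
$$\Pr[\hat\theta_{S_1}\in E]\le e^\varepsilon\Pr[\hat\theta_{S_0}\in E]+\frac\delta2+(1+e^\varepsilon)\frac\delta8 .$$
Since $1+e^\varepsilon\le4$, the theorem follows. ∎

*Proof of Remark 4.2.* On $\Omega$, the $j$-th iterate satisfies $\|\theta(j)-\hat\theta_S\|\le Re^{-3j/(4R)}$. A uniformly shifted grid rounds these two points differently with probability at most $\sqrt N\|\theta(j)-\hat\theta_S\|/\Delta$. For the stated number of steps this is at most $\delta/8$.

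So the release, including the offset, agrees with a post-processing of $\hat\theta_S$ except with probability $\delta/4$. This increases the additive privacy parameter by at most $(1+e^\varepsilon)\delta/4\le\delta$. ∎

## B Missing Proofs in Section 5

Let $L_S$ be the average training loss, and let $S'$ be $S$ with $z_n$ replaced by an independent copy. Both runs use the same $\theta(0)$. The algorithms are symmetric in the examples, so
$$\mathbb E\big[L_{\mathcal D}(\hat\theta_S)-L_S(\hat\theta_S)\big]=\mathbb E\big[\ell(\hat\theta_{S'};z_n)-\ell(\hat\theta_S;z_n)\big]. \tag{9}$$

### B.1 Proof of Theorem 5.1

Let $\Omega$ be the set from Appendix A.2 for the pair $S,S'$.

*Atypical initializations.* Each output is either $0$ or within distance $R\le\sqrt m$ of $\theta(0)$. On that ball,
$$|g(\theta,x)|\le C\sqrt m\prod_Z\big(1+Z/\sqrt m\big),$$
where $Z$ runs over the independent variables in (6). Each has $\mathbb EZ^2\le Cm$, and $c(u,y)\le1+|u|$. Given the examples, the loss of either output on any one of them therefore has second moment $O(m)$.

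By the Cauchy–Schwarz inequality, the event $\theta(0)\notin\Omega$ contributes $O(1/\sqrt n)$ to the right side of (9) and to $\mathbb E L_S(\hat\theta_S)$.

*Stability.* On $\Omega$ we have $T_S(\hat\theta_S)=T_{S'}(\hat\theta_{S'})$, so (5) gives $\|\hat\theta_S-\hat\theta_{S'}\|\le4G/\lambda^2$. Since $G=O(s)$ and $s^2/\lambda^2\le B/\sqrt n$, the quantity in (9) is at most
$$4G^2/\lambda^2+O(1/\sqrt n)=O(B/\sqrt n).$$

*A competitor.* Write $g_0=g(\theta(0),\cdot)$. The flip $a(0)\mapsto-a(0)$ preserves the law of $\theta(0)$ and changes $g_0$ to $-g_0$. It changes only the signs of some blocks of $\nabla g$, so it preserves $\mathcal F_B$.

On $\{a_1(0)>0\}$, choose $\bar f\in\mathcal F_B$ with population loss within $1/\sqrt n$ of the infimum. This can be done measurably from a countable dense set of vectors $u$. Use the same function at the flipped initialization. Then $\bar f$ is independent of the data. Averaging over the flip and using $c''\le1$,
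$$\mathbb E\,L_{\mathcal D}(\bar f+sg_0)\le\mathbb E\,L_{\mathcal D}(\bar f)+\frac{s^2}2\,\mathbb E\,g_0(x)^2\le\mathbb E\,L_{\mathcal D}(\bar f)+Cs^2, \tag{10}$$
because $\mathbb E\,g_0(x)^2=\mathbb E\|h^L(0)\|^2\le C$.

*Training loss.* Write $\bar f=\langle\nabla g(\theta(0),\cdot),u\rangle$ with $\|u\|\le B$, and put $\theta'=\theta(0)+u/s$. Our choice of parameters gives
$$\frac{\lambda^2B^2}{ns^2}=\max\Big\{c_1s^2,\ \frac B{\sqrt n}\Big\}\le c_1 . \tag{11}$$
As $B\ge1$, this implies $B/s\le c_1ns/\lambda^2\le R$.

On $\Omega$, the point $\hat\theta_S$ minimizes $F_S$ over the ball of radius $R$ around $\theta(0)$, so $F_S(\hat\theta_S)\le F_S(\theta')$. By (7) and Taylor's theorem, $f(\theta',\cdot)$ differs from $\bar f+sg_0$ by at most $\lambda^2B^2/(8ns^2)$ at each training input. Hence, on $\Omega$,
$$L_S(\hat\theta_S)\le L_S(\bar f+sg_0)+\frac{\lambda^2B^2}{ns^2}.$$

Take expectations, using that the loss is nonnegative, and apply (10), (11) and the first two steps. The total excess is $O(B/\sqrt n+s^2)$, as claimed. ∎

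### B.2 Proof of Theorem 5.2

Let $\theta^*$ minimize $L_{\mathcal D}$ over $\mathcal C$. From $F_S(\hat\theta_S)\le F_S(\theta^*)$,
$$\mathbb E\,L_S(\hat\theta_S)-L_{\mathcal D}(\theta^*)\le\frac{\lambda^2}{2n}\mathbb E\|\theta^*-\theta(0)\|^2\le\frac{\lambda^2(D^2+N\sigma^2)}{2n}=\frac{\lambda^2D^2}n .$$
The functions $F_S$ and $F_{S'}$ are $\lambda^2$-strongly convex and their difference is $2G$-Lipschitz. Thus $\|\hat\theta_S-\hat\theta_{S'}\|\le2G/\lambda^2$, and (9) is at most $2G^2/\lambda^2\le2GD/\sqrt n$. Adding the two bounds and substituting $\lambda^2$ proves the theorem. ∎

## C Missing Proofs in Section 6

### C.1 Proof of Proposition 6.1

Let $\mathcal C=\mathbb R^N$ and $\bar\theta=0$. In $S_0$ every loss is zero. In $S_1$ one loss is replaced by
$$\ell(\theta)=\frac H{\omega^2\sqrt N}\sum_{j=1}^N\cos(\omega\theta_j).$$
Its gradient has norm at most $H/\omega$. Its Hessian has spectral norm at most $H/\sqrt N$ and Frobenius norm at most $H$. So it is regular once $N$ and $\omega$ are large.

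Take $N$ large enough that $\tau=H/(\lambda^2\sqrt N)<1$. Under $S_1$, equation (2) says that the independent angles $\vartheta_j=\omega\hat\theta_j$ solve
$$\vartheta_j-\tau\sin\vartheta_j=\omega\theta_j(0).$$
As $\omega\to\infty$, the right side becomes uniform modulo $2\pi$. The limiting density of $\vartheta_j$ on the circle is therefore $(1-\tau\cos\vartheta)/(2\pi)$, under which
$$\mathbb E\cos\vartheta=-\tau/2,\qquad\mathbb E\cos^2\vartheta=1/2 .$$
Under $S_0$ the same holds with $\tau=0$.

Use the statistic $-\sqrt{2/N}\sum_j\cos\vartheta_j$. Let $\omega\to\infty$ and then $N\to\infty$. The central limit theorem for bounded triangular arrays gives the two stated limits, and a diagonal sequence proves the proposition. ∎

### C.2 Proof of Proposition 6.2

Let $S_0$ consist of $n$ copies of $(x,y)=(0,1)$, and let $S_1$ replace one of them by $(1,1)$. Write $w_j$ for the hidden weights. Under $S_0$ the loss is constant, so the output is $\theta(0)$ and almost surely no $w_j$ is zero. We show that under $S_1$ some $\hat w_j$ is zero with probability tending to $1$.

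The initial output $f(\theta(0),1)$ is bounded in probability as $m\to\infty$. Since $F_{S_1}(\hat\theta)\le F_{S_1}(\theta(0))$, so is $\|\hat\theta-\theta(0)\|$. Moreover,
$$|f(\hat\theta,1)-f(\theta(0),1)|\le\frac s{\sqrt m}\Big(\|\hat a-a(0)\|\,\|\hat w\|+\|a(0)\|\,\|\hat w-w(0)\|\Big),$$
so $f(\hat\theta,1)$ is bounded in probability too. Put
$$\tau=\frac{s}{\lambda^2\sqrt m\,\big(1+e^{f(\hat\theta,1)}\big)}.$$
With probability tending to $1$, we have $m^{-3/4}<\tau<1$. With probability tending to $1$, some neuron $j$ also has $a_j(0)\le-1$ and $0<w_j(0)\le m^{-3/4}$, since each neuron does so independently with probability of order $m^{-3/4}$.

Consider such a neuron. If $\hat w_j<0$, stationarity gives $\hat w_j=w_j(0)>0$, a contradiction. If $\hat w_j>0$, stationarity gives
$$\hat w_j=w_j(0)+\tau\hat a_j,\qquad\hat a_j=a_j(0)+\tau\hat w_j .$$
Then $(1-\tau^2)\hat w_j=w_j(0)+\tau a_j(0)<0$, again a contradiction. Hence $\hat w_j=0$. ∎
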